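# One Frustrated Cycle Can Make the Entangled Value Uncomputable: A Signed-Minor Dichotomy for Bipartite Binary Pairwise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary pairwise model on a bipartite graph is also a Bell functional. Its MAP score is the classical value, and its LP relaxation over the local polytope is the no-signalling value. The entangled value lies between them. For balanced models all three agree, and for almost balanced models the triplet LP still gives the classical value. We prove that the entangled value of almost balanced models is uncomputable, even to within a fixed fraction of the total weight. This holds for attractive models with a single frustrated 4-cycle attached at one variable. Among classes closed under signed minors, these models are the only obstruction. If a class omits one of their signed graphs, then for each fixed precision, entanglement of bounded dimension suffices and a polynomial-time algorithm exists. The dependence on the precision is not effective.

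## 1 Introduction

Exact inference can be made tractable by restricting the graph of a model, its potentials, or both. Weller, Rowland and Sontag (2016) established a condition of the last, *hybrid*, kind. They showed that the LP relaxation over the triplet polytope TRI is tight for every *almost balanced* model, meaning one whose frustrated cycles all pass through one variable. Their work invites complete hybrid characterizations of tractability.

We give such a characterization for the entangled value. On a bipartite graph, the marginal polytope describes the correlations available to two separated classical parties, and the local polytope LOC describes the no-signalling correlations. Parties who share a quantum state obtain a set between the two. Since LP+LOC is tight for balanced models, their entangled value is found by a minimum cut.

One might expect almost balanced models to be nearly as easy. Classically, it is enough to try both values of the special variable. A quantum variable cannot be clamped in this way, and we show that the difference is as large as possible.

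- Attaching one frustrated 4-cycle to an attractive model makes the entangled value RE-complete to approximate to constant precision (Theorem 1). For the same models, the classical, no-signalling and maximally entangled values are all easy (Proposition 5).
- These models simulate, to any fixed precision, the matrix-valued version of any binary pairwise model (Theorem 2).
- For signed-minor-closed classes we obtain a dichotomy between polynomial time at each fixed precision and uncomputability (Theorem 3).

The simulation is built in §4–5 and analyzed in §6. The tractable classes are treated in §7, and the proofs are assembled in §8.

### 1.1 Related Work

Weller (2016) characterized tightness of LP+TRI by forbidden signed minors. For the link between marginal polytopes and Bell inequalities, see Pitowsky (1989).

Bell functionals with only ±1 correlation terms are optimized by a semidefinite program (Tsirelson, 1987). For general games the entangled value is uncomputable (Ji et al., 2020), even with answers of constant length (Dong et al., 2024). The closest result to ours is by Cleve, Culf and Taller (2026), who prove RE-completeness at constant precision for binary games, specifically tilted XOR games. Theorem 1 obtains this hardness with one repulsive edge and one frustrated cycle. Theorem 3 shows that no smaller signed-minor-closed class is hard in this sense.

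Nagaj et al. (2021) found a related phenomenon for Hamiltonians: pinning one qubit makes the stoquastic problem QMA-complete. Maximally entangled states are known to be suboptimal for some binary Bell functionals (Vidick and Wehner, 2011).

Several of our tools have precedents. Zero-probability constraints on a partially entangled state go back to Hardy (1993), and perturbative gadgets to Kempe, Kitaev and Regev (2006). Lemma 10 uses the level-set device of Connes (1976), as applied to games by Slofstra and Vidick (2018) and Vidick (2022). Passing through bounded treedepth in §7 follows the approach of Romero, Wrochna and Živný (2021) to classical constraint problems.

## 2 Preliminaries

### 2.1 Models and Signs

A *model* on a simple graph $(V,E)$ is given, in the minimal representation, by a score
$$
f(q)=c+\sum_{i\in V}\theta_iq_i+\sum_{ij\in E}W_{ij}q_{ij},
\qquad \|f\|=\sum_i|\theta_i|+\sum_{ij}|W_{ij}|.
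$$
The MAP value is the maximum over $q_i=x_i$, $q_{ij}=x_ix_j$ with $x\in\{0,1\}^V$. LOC is defined by $0\le q_i\le 1$ and $\max(0,q_i+q_j-1)\le q_{ij}\le\min(q_i,q_j)$.

An edge is *attractive* if $W_{ij}>0$ and *repulsive* if $W_{ij}<0$. A cycle is *frustrated* if it has an odd number of repulsive edges. A model is *balanced* if it has no frustrated cycle. *Flipping* a variable reverses the signs of its edges. A *signed minor* is obtained by flipping, deleting edges or vertices, and contracting attractive edges.

A bipartite model is **pendant** if it is the union of an attractive model and a 4-cycle that share exactly one variable $u$, where the cycle has one repulsive edge, incident to $u$. Pendant models are almost balanced. Let $J_t$ be the pendant signed graph whose attractive part is $K_{t,t}$. Every pendant signed graph is a subgraph of some $J_t$.

### 2.2 Entangled and Tracial Values

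An *effect* is a Hermitian matrix $P$ with $0\le P\le 1$. The extreme effects are the projections. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Frobenius norms, $\tau$ for the normalized trace, and $\|A\|_\tau^2=\tau(A^*A)$.

Assign the two sides of a bipartite model to Alice and Bob. A *strategy* of dimension $d$ consists of a $d\times d$ matrix $\sigma\ge0$ with $\operatorname{tr}\sigma^2=1$ and an effect $P_i$ for each variable. Its marginals are
$$
q_i=\operatorname{tr}(\sigma P_i\sigma),\qquad q_{ij}=\operatorname{tr}(\sigma P_i\sigma P_j). \tag{1}
$$
This is the usual definition, with the shared state written in Schmidt form $\sum_a\sigma_a|aa\rangle$ and Bob's effects transposed. These marginals lie in LOC, because $\operatorname{tr}(\sigma A\sigma B)\ge0$ for $A,B\ge0$.

Let $\mathrm{val}_d(f)$ be the best score in dimension $d$. The **entangled value** is $\mathrm{val}^*(f)=\sup_d\mathrm{val}_d(f)$.

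Restricting to maximally entangled states, where $\sigma$ is a scalar matrix, gives $q_i=\tau(P_i)$ and $q_{ij}=\tau(P_iP_j)$. The resulting supremum is the **tracial value** $\mathrm{val}_\tau(f)$. It makes sense on any graph. Scores are affine in each effect, so projections suffice for all these values.

### 2.3 Results Used from the Literature

Below, $X$ and $Z$ are the Pauli matrices.

**(A)** LP+LOC is tight for balanced models, and LP+TRI is tight for almost balanced models (Weller et al., 2016, Theorems 2 and 8).

**(B)** There are constants $m$ and $\ell_0>0$ with the following property (Ji et al., 2020; Dong et al., 2024; see Culf and Mastel, 2024, for the synchronous formulation). From a Turing machine one can compute a finite question set, a rational distribution $\pi$ on question pairs, and sets $\mathcal R_{xy}\subseteq[m]^2$ of rejected answers. Consider the infimum of
$$
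\ell(\Pi)=\sum_{x,y}\pi(x,y)\sum_{(a,b)\in\mathcal R_{xy}}\tau(\Pi_{xa}\Pi_{yb})
$$
over finite-dimensional projections with $\sum_a\Pi_{xa}=1$ for all $x$. It is $0$ if the machine halts, and at least $\ell_0$ otherwise.

**(C)** For finite-dimensional ±1-valued observables $A_0,A_1$ of Alice and $B_0,B_1$ of Bob, and a shared unit vector $\psi$,
$$
I=\tfrac{6}{\sqrt{23}}\langle A_0\rangle+\langle A_0B_0\rangle+\langle A_0B_1\rangle+\langle A_1B_0\rangle-\langle A_1B_1\rangle\le\tfrac{16}{\sqrt{23}}.
$$
Equality is attained on $\psi_0=\sqrt{7/8}\,|00\rangle+\sqrt{1/8}\,|11\rangle$ with $A_0=Z$ and $A_1=X$. If $I=16/\sqrt{23}-\epsilon$, there are local isometries $V=V_A\otimes V_B$ and a finite-dimensional unit vector $\phi$ such that
$$
\|V\psi-\psi_0\otimes\phi\|=O(\sqrt\epsilon),\qquad
\|V(A_1\otimes1)\psi-((X\otimes1)\psi_0)\otimes\phi\|=O(\sqrt\epsilon),
$$
with absolute constants. This is robust self-testing (Bamps and Pironio, 2015) of a tilted CHSH inequality (Acín et al., 2012).

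**(D)** Fix $h$ and $\epsilon>0$. In any $K_h$-minor-free graph with nonnegative edge weights, one can delete at most an $\epsilon$ fraction of the weight so that the treewidth becomes bounded, and do so in polynomial time (Demaine et al., 2005). There is also such a deletion after which the treedepth is bounded (Dvořák and Sereni, 2020). Both bounds depend only on $h$ and $\epsilon$. These edge versions follow from the vertex versions by weighting each vertex by its weighted degree. Treedepth at most $D$ means that some rooted forest on $V$, with at most $D$ vertices on each root path, makes every edge join an ancestor to a descendant.

## 3 Main Results

**Theorem 1.** There is a constant $\epsilon_0>0$ for which the following promise problem is RE-complete: given a rational pendant model $f$, decide whether $\mathrm{val}^*(f)>0$ or $\mathrm{val}^*(f)<-2\epsilon_0\|f\|$. Hence no algorithm approximates $\mathrm{val}^*(f)$ to within $\epsilon_0\|f\|$ on pendant models.

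**Theorem 2.** For every $\eta>0$ there is a constant $C_\eta$ such that, from any model $F$ on any graph with $\|F\|\le1$, one can construct a pendant model $f$ of linear size with $\|f\|\le C_\eta$ and
$$
\mathrm{val}_\tau(F)\le\mathrm{val}^*(f)\le\mathrm{val}_\tau(F)+\eta .
$$

**Theorem 3.** Let $\mathcal C$ be a class of signed graphs closed under signed minors. For bipartite models whose signed graphs lie in $\mathcal C$, the following are equivalent.

1. $\mathcal C$ omits $J_t$ for some $t$.
2. For each $\epsilon>0$ there is a $d$ such that $\mathrm{val}_d(f)\ge\mathrm{val}^*(f)-\epsilon\|f\|$ for all these models.
3. For each $\epsilon>0$ there is a polynomial-time algorithm that approximates $\mathrm{val}^*(f)$ to within $\epsilon\|f\|$ on rational inputs.
4. Some algorithm approximates $\mathrm{val}^*(f)$ to within $\epsilon_0\|f\|$ on rational inputs.

The hierarchy of Navascués, Pironio and Acín (2008) gives computable upper bounds that converge to the commuting-operator value $\mathrm{val}^{\rm co}\ge\mathrm{val}^*$.

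**Corollary 4.** Some pendant model has $\mathrm{val}^{\rm co}(f)>\mathrm{val}^*(f)+\epsilon_0\|f\|$. Moreover, no computable function $d(f)$ satisfies $\mathrm{val}_{d(f)}(f)\ge\mathrm{val}^*(f)-\epsilon_0\|f\|/2$ for all rational pendant models.

In contrast, the classical, no-signalling and tracial values are easy.

**Proposition 5.** For pendant models, the MAP and LP+LOC values are computable in polynomial time. The tracial value is attained in dimension at most 2, and can be approximated to within $\epsilon\|f\|$ in polynomial time for each fixed $\epsilon>0$.

*Proof.* The first claim follows from (A). Write $f=f_{\rm cyc}+f_{\rm att}$, and let $M_a$ be the MAP value of $f_{\rm att}$ subject to $x_u=a$.

Given $q\in\mathrm{LOC}$, set $x_i=1$ exactly when $q_i$ exceeds a common uniform threshold in $[0,1]$. Then $\mathbb E x_i=q_i$ and $\mathbb E x_ix_j\ge q_{ij}$, so
$$
f_{\rm att}(q)\le(1-q_u)M_0+q_uM_1. \tag{2}
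$$
This is the linearity in one marginal studied by Weller et al. (2016). Let $x^0,x^1$ attain $M_0,M_1$. For a projection $P_u$, the tracial strategy $P_i=x_i^0(1-P_u)+x_i^1P_u$ attains equality in (2). So only the 4-cycle remains, with a modified potential at $u$.

By Jordan's lemma, Alice's two projections split into common blocks of size at most 2. Compressing Bob's effects to these blocks preserves all marginals. The score is then an average over blocks, so one block suffices. A finite net gives the approximation. □

## 4 Obtaining Both Signs from Attractive Edges

By Proposition 5, the simulation must use a state that is not maximally entangled. Put
$$
r=\operatorname{diag}(7/8,1/8),\qquad s=r^{1/2},\qquad e_\pm=(1\pm X)/2,\qquad\kappa=7/32 .
$$
Let $g_\pm$ be the projection onto $s^{-1}(1,\pm1)^T$. Direct calculation gives
$$
s\,g_\pm\,s=\kappa e_\pm,\qquad s\,e_\mp\,s=(1-g_\pm)/2. \tag{3}
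$$

The variable $u$ belongs to Alice. Bob has *data variables*, divided into sets $L$ and $U$, with a distinguished variable $o\in L$. For any strategy define
$$
\begin{aligned}
\beta_i&=\sigma P_i\sigma/\kappa, & y_i&=q_i/\kappa &&(i\in L),\\
\beta_j&=-\sigma(1-P_j)\sigma/\kappa, & y_j&=(1-q_j)/\kappa &&(j\in U).
\end{aligned}
$$

**Definition 6.** A strategy is:

- *aligned* if $\sigma=s\otimes\nu$ for some $\nu\ge0$, and $P_u=e_+\otimes1$;
- *locked* if it is aligned, and there are effects $R_i$ with $P_i=g_+\otimes R_i$ on $L$ and $P_j=1-g_-\otimes R_j$ on $U$;
- *flat* if it is locked, $\nu$ is scalar, every $R_i$ is a projection, and $R_o=1$.

For a locked strategy put $\gamma_i=\nu R_i\nu$. By (3),
$$
\sigma^2=r\otimes\nu^2,\qquad \beta_i=e_+\otimes\gamma_i\ \ (i\in L),\qquad\beta_j=-e_-\otimes\gamma_j\ \ (j\in U), \tag{4}
$$
and $y_i=\operatorname{tr}\gamma_i$ for every data variable.

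### 4.1 Probes

For Hermitian $H$, let $[H]$ be the sum of its positive eigenvalues. Equivalently, $[H]$ is the maximum of $\operatorname{tr}(AH)$ over effects $A$. This function is convex, positively homogeneous and 1-Lipschitz in trace norm. Also $[-H]=[H]-\operatorname{tr}H$.

Let $H=a\sigma^2+\sum_ic_i\beta_i$, where $a$ is real and all $c_i\ge0$. Give Alice a new variable $v$, called a *probe*, which appears only in the terms
$$
aq_v+\frac1\kappa\sum_{i\in L}c_iq_{vi}+\frac1\kappa\sum_{j\in U}c_j(q_{vj}-q_v)=\operatorname{tr}(P_vH).
$$
All its edges are attractive, and optimizing $P_v$ gives $[H]$. We may therefore include positive multiples of such expressions $[H]$ in a score. From now on, probes are understood to respond optimally.

### 4.2 The Edge Gadget

For $k=0,1,2$ let
$$
N_k=ke_+-r=\tfrac12\left(k-1+kX-\tfrac34Z\right).
$$
Let $n_k=[N_k]$, let $\Gamma_k$ project onto the positive eigenspace of $N_k$, and put $b_k=\operatorname{tr}(\Gamma_ke_-)$.

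| $k$ | eigenvalues of $N_k$ | $b_k$ |
|---|---|---|
| 0 | $-1/8,\ -7/8$ | $0$ |
| 1 | $\pm5/8$ | $1/10$ |
| 2 | $(4\pm\sqrt{73})/8$ | $(1-8/\sqrt{73})/2$ |

All eigenvalues have absolute value at least $1/8$. The key fact is that $b_k$ is not monotone:
$$
b_0-b_1=-1/10,\qquad b_1-b_2>1/15. \tag{5}
$$
For $i\in L\setminus\{o\}$, $j\in U$, $k\in\{0,1\}$ and $0<\delta\le1$, define
$$
\Phi^k_{ij}=[k\beta_o+\beta_i+\delta\beta_j-\sigma^2]-n_k-(n_{k+1}-n_k)y_i+\delta b_ky_j .
$$

**Lemma 7** (Edges of either sign). On a flat strategy,
$$
0\le\Phi^k_{ij}-\delta(b_k-b_{k+1})\,\tau(R_iR_j)\le2\delta^2 .
$$

*Proof.* In this proof, traces and Frobenius norms refer to $\mathrm{Tr}=\operatorname{tr}\otimes\tau$. By (4), the probe has value $\max_A\mathrm{Tr}(A(H+\Delta))$, where
$$
H=N_k\otimes(1-R_i)+N_{k+1}\otimes R_i,\qquad \Delta=-\delta e_-\otimes R_j .
$$
The positive spectral projection of $H$ is $\Gamma=\Gamma_k\otimes(1-R_i)+\Gamma_{k+1}\otimes R_i$. For any effect $A$, the eigenvalue bound and $A^2\le A$ give
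$$
\mathrm{Tr}((\Gamma-A)H)\ge\tfrac18\mathrm{Tr}\big((1-A)\Gamma+A(1-\Gamma)\big)\ge\tfrac18\|A-\Gamma\|_2^2 .
$$
Also $\mathrm{Tr}((A-\Gamma)\Delta)\le\delta\|A-\Gamma\|_2$. Thus the maximum exceeds $\mathrm{Tr}(\Gamma(H+\Delta))$ by an amount in $[0,2\delta^2]$. Finally,
$$
\mathrm{Tr}(\Gamma H)=n_k+(n_{k+1}-n_k)y_i,\qquad
\mathrm{Tr}(\Gamma\Delta)=-\delta b_ky_j+\delta(b_k-b_{k+1})\tau(R_iR_j).\qquad\square
$$

## 5 Specification of the Pendant Model

Throughout §5–6, $F$ is a bipartite model with coefficients $c,\theta,W$ and $\|F\|\le1$. Its two sides are identified with $L\setminus\{o\}$ and $U$. Put $w_o=1$ and $w_i=|\theta_i|+\sum_j|W_{ij}|$ for $i\ne o$, so that $\sum_iw_i\le3$.

### 5.1 The Target Term

For an edge $ij$, let $k=k(ij)$ be $0$ if $W_{ij}<0$ and $1$ if $W_{ij}>0$. Set
$$
T=c+\sum_{i\ne o}\theta_iy_i+\sum_{ij}\frac{W_{ij}}{\delta(b_k-b_{k+1})}\,\Phi^k_{ij}.
$$
By (5), each multiplier is positive and at most $15|W_{ij}|/\delta$. Write $F(R)$ for the tracial score of the projections $R_i$. Lemma 7 shows that on flat strategies
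$$
F(R)\le T\le F(R)+30\delta. \tag{6}
$$

### 5.2 The Penalties

Add three variables to form the 4-cycle of (C), where each observable is $2P-1$ and $A_1$ corresponds to $u$. Define
$$
\begin{aligned}
p_1&=16/\sqrt{23}-I,\\
p_2&=\sum_{i\in L}w_i(q_i-q_{ui})+\sum_{j\in U}w_j(q_u-q_{uj}),\\
p_3&=(1-y_o)+\sum_{i\ne o}w_i\left(\tfrac58y_i-\Psi_i\right).
\end{aligned}
$$
Here $\Psi_i=[\beta_i-\sigma^2]$ for $i\in L$. For $j\in U$,
$$
\Psi_j=[-\beta_j-\sigma^2]=[\beta_j+\sigma^2]-1+y_j,
$$
and the second form is realized by a probe. For positive constants $K_1,K_2,K_3$, the complete score is
$$
f=T-K_3p_3-K_2p_2-K_1p_1. \tag{7}
$$

Every probe has a positive multiplier, and the edges from $-p_2$ are attractive. The only repulsive edge is $A_1B_1$. Hence $f$ is pendant. It has linear size, and $\|f\|$ is bounded in terms of $\delta,K_1,K_2,K_3$ alone.

We shall use one more property, which follows from the choice of $w$ and the Lipschitz bound for $[\cdot]$. If $\sigma$ is fixed and each $\beta_i$ is replaced by $\beta_i'$, then $T$ and $p_3$ change by at most
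$$
C\sum_iw_i\|\beta_i-\beta_i'\|_1, \tag{8}
$$
where $C$ depends only on $\delta$.

## 6 Demonstrating that the Penalties Suffice

We pass from arbitrary strategies to aligned ones in §6.1, to locked ones in §6.2, and to flat ones in §6.3. No constant below depends on $F$ or on the dimension.

### 6.1 Alignment

**Lemma 8.** For any strategy of projections, $p_1\ge0$. There is an aligned strategy whose marginals on the attractive part of $f$ differ from the given ones by $O(\sqrt{p_1})$.

*Proof.* Apply (C) with $\epsilon=p_1$. Replace the state by $\psi_0\otimes\phi$ and $P_u$ by $e_+\otimes1$. Replace every other effect $P$ by $V_APV_A^*$ or $V_BPV_B^*$, according to its owner.

The first estimate in (C) controls the marginals that do not involve $u$. Since $P_u=(1+A_1)/2$, the two estimates together control $q_u$ and each $q_{uj}$. Writing $\phi$ in Schmidt form gives $\sigma=s\otimes\nu$. □

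### 6.2 Locking

**Lemma 9.** For any aligned strategy, $p_2\ge0$. There is a locked strategy with the same $\sigma$ such that $\sum_iw_i\|\beta_i-\beta_i'\|_1=O(\sqrt{p_2})$.

*Proof.* Let $i\in L$ and $\epsilon_i=q_i-q_{ui}$. Put $G=g_+\otimes1$ and $\omega=1\otimes\nu$, so that $\|\omega\|_2^2=2$. By (3),
$$
\epsilon_i=\operatorname{tr}\big((e_-\otimes1)\sigma P_i\sigma\big)=\tfrac12\|\omega(1-G)P_i^{1/2}\|_2^2 .
$$
Replace $P_i$ by $GP_iG$, which has the form $g_+\otimes R_i$. We have
$$
P_i-GP_iG=(1-G)P_i+GP_i(1-G).
$$
Apply $\|AB\|_1\le\|A\|_2\|B\|_2$ to each term to obtain
$$
\|\omega(P_i-GP_iG)\omega\|_1\le2\sqrt{2\epsilon_i}\,\sqrt2=4\sqrt{\epsilon_i}.
$$
Since $\sigma=(s\otimes1)\omega$ and $s$ is a contraction, $\|\beta_i-\beta_i'\|_1\le4\sqrt{\epsilon_i}/\kappa$.

For $j\in U$, apply the same argument to $1-P_j$, with $g_-$ in place of $g_+$ and $\epsilon_j=q_u-q_{uj}$. Finally, $\sum_iw_i\sqrt{\epsilon_i}\le\sqrt{3p_2}$ by Cauchy–Schwarz. □

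### 6.3 Flattening

Let $\chi_\lambda$ be the spectral projection of $\nu^2$ onto $(\lambda,\infty)$, so that $\nu^2=\int_0^\infty\chi_\lambda\,d\lambda$.

**Lemma 10** (Level sets). If $\operatorname{tr}\nu^2=1$ and $A,R$ are effects, then
$$
\Big\|\nu R\nu-\int_0^\infty\chi_\lambda R\chi_\lambda\,d\lambda\Big\|_1\le2\|A\nu-\nu R\|_2 .
$$

*Proof.* Take $\nu$ diagonal, with entries $\nu_a$. The integral has entries $\min(\nu_a,\nu_b)^2R_{ab}$. Define $N_{ab}=(\nu_b-\nu_a)R_{ab}$ if $\nu_a<\nu_b$, and $N_{ab}=0$ otherwise. The difference on the left is $\nu N+N^*\nu$, whose trace norm is at most $2\|N\|_2$.

Put $Y=A\nu-\nu R$. Then
$$
\nu_aY_{ab}-\nu_b\overline{Y_{ba}}=(\nu_b^2-\nu_a^2)R_{ab}.
$$
For $\nu_a<\nu_b$, dividing by $\nu_a+\nu_b$ gives $|N_{ab}|\le\max(|Y_{ab}|,|Y_{ba}|)$. Each unordered pair contributes at most one entry to $N$, so $\|N\|_2\le\|Y\|_2$. □

**Lemma 11.** For any locked strategy, $p_3\ge0$ and
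$$
T\le\mathrm{val}_\tau(F)+30\delta+C_3\sqrt{p_3},
$$
where $C_3$ depends only on $\delta$.

*Proof.* Fix $i\ne o$, and put $\epsilon_i=\frac58y_i-\Psi_i$ and $\bar\gamma_i=\nu^2-\gamma_i$. Conjugation by $Z$ exchanges $e_+$ and $e_-$ and fixes $r$. Hence (4) gives, for both kinds of data variable,
$$
\Psi_i=[N_1\otimes\gamma_i-r\otimes\bar\gamma_i].
$$
We have $N_1\le\frac58\Gamma_1$ and $r\ge\frac18\Gamma_1$, where $\Gamma_1$ has rank one. Therefore $\Psi_i\le[\frac58\gamma_i-\frac18\bar\gamma_i]$. Let $A$ be an effect attaining this last maximum. Then
$$
8\epsilon_i\ge\operatorname{tr}((1-A)\gamma_i)+\operatorname{tr}(A\bar\gamma_i)\ge\|A\nu-\nu R_i\|_2^2,
$$
where the second inequality uses $A^2\le A$ and $R_i^2\le R_i$. By Lemma 10, the matrix $\hat\gamma_i=\int\chi_\lambda R_i\chi_\lambda\,d\lambda$ is within $6\sqrt{\epsilon_i}$ of $\gamma_i$ in trace norm.

For the variable $o$, put $\hat\gamma_o=\nu^2$ and $\epsilon_o=1-y_o\in[0,1]$. Then $\|\hat\gamma_o-\gamma_o\|_1=\epsilon_o\le\sqrt{\epsilon_o}$.

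Thus $p_3=\sum_iw_i\epsilon_i\ge0$. By (8) and Cauchy–Schwarz, replacing every $\gamma_i$ by $\hat\gamma_i$ changes $T$ by at most $C_3\sqrt{p_3}$.

Through (4), $T$ is a convex function of the tuple $(\nu^2,(\gamma_i))$. The tuple $(\nu^2,(\hat\gamma_i))$ is a convex combination of the tuples
$$
\frac{1}{\operatorname{tr}\chi_\lambda}\big(\chi_\lambda,(\chi_\lambda R_i\chi_\lambda)\big),\qquad\chi_\lambda\ne0,
$$
with weights $\operatorname{tr}\chi_\lambda\,d\lambda$ and with $R_o$ replaced by $1$. On the range of $\chi_\lambda$, each of these comes from a locked strategy with scalar $\nu$. By convexity, its effects may be replaced by projections without decreasing $T$. The strategy is then flat, and (6) applies. □

## 7 Results for Classes that Omit Some $J_t$

### 7.1 Structure

**Lemma 12.** For each $t$ there is an $h$ such that every connected, unbalanced, simple bipartite signed graph with a $K_h$ minor has $J_t$ as a signed minor.

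*Proof.* Choose a spanning tree in each branch set of the $K_h$ minor, and flip variables to make these trees attractive. Choose one edge between each pair of trees. For large $h$, Ramsey's theorem gives $2(t+2)$ trees whose chosen edges all have the same sign.

Split these trees into two equal groups. If the common sign is repulsive, flip every variable in one group. We obtain an attractive minor model of $K_{t+2,t+2}$. Extend its trees to a spanning forest of the graph, flipping each added variable as needed to keep the forest attractive.

Since the graph is unbalanced, some edge is still repulsive. Its ends are joined by an attractive path that uses at most two trees from each group. This gives a frustrated cycle $Q$, of length at least 4 because the graph is simple and bipartite. The unused trees contain an attractive model of $K_{t,t}$ disjoint from $Q$.

Join $Q$ to this model by a shortest path and delete everything else. Flipping as needed, contract the path and the branch trees, and shorten $Q$ to length 4. The result is a balanced $K_{t,t}$ and a frustrated 4-cycle that share one vertex. Up to flipping, this is $J_t$. □

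### 7.2 Bounded Dimension

**Lemma 13.** For all $D$ and $\epsilon>0$ there is a $d$ with the following property. On a graph of treedepth at most $D$, the marginals of any strategy are matched to within $\epsilon$ by a strategy of dimension at most $d$.

*Proof.* A *configuration* of length $j\le D$ is a tuple $(\sigma;P_1,\dots,P_j)$ in any finite dimension. Its *record* lists the numbers (1) for all indices and pairs of indices, rounded down to multiples of $\epsilon$.

Define *types* by downward induction on $j$. At length $D$, the type is the record. At smaller lengths, it is the record together with the set of types of all extensions by one effect. The numbers (1) lie in $[0,1]$, so there are finitely many types of each length. Choose a representative for each type of length $0$ that occurs, and let $d$ be their largest dimension.

Given a strategy, replace $\sigma$ by the representative of its type. Then choose new effects from the roots of the treedepth forest downwards. We maintain that the old and new configurations along each root path have equal types. The definition of type guarantees a suitable effect at every step. Each edge lies within a root path, so all rounded marginals agree. □

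## 8 Assembling the Proofs of the Main Results

We prove Theorem 2 first, deduce Theorem 1, and then obtain Theorem 3 and Corollary 4.

**Proof of Theorem 2.** Suppose first that $F$ is bipartite, and take $f$ from (7).

For the lower bound, take any projections $R_i$ for $F$. Use the corresponding flat strategy, with the optimal observables of (C) on the cycle. Then $p_1=0$, and $p_2=0$ by (3). Also $p_3=0$, because $R_i$ and $1-R_i$ have orthogonal ranges and so $\Psi_i=\frac58y_i$. By (6), $\mathrm{val}^*(f)\ge\mathrm{val}_\tau(F)$.

For the upper bound, fix a rational $\delta\le1$ with $0<30\delta\le\eta/4$. We use the inequality $C\sqrt p-Kp\le C^2/(4K)$ three times.

1. By Lemma 11, for large $K_3$ every locked strategy satisfies $T-K_3p_3\le\mathrm{val}_\tau(F)+\eta/2$.
2. By Lemma 9 and (8), locking an aligned strategy changes $T-K_3p_3$ by at most $C_2\sqrt{p_2}$, where $C_2$ depends on $\delta$ and $K_3$. For large $K_2$, every aligned strategy therefore satisfies $T-K_3p_3-K_2p_2\le\mathrm{val}_\tau(F)+3\eta/4$.
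3. By Lemma 8, aligning a strategy of projections lowers this last score by at most $C_1\sqrt{p_1}$, where $C_1$ depends on $\delta,K_3,K_2$. For large $K_1$ we obtain $\mathrm{val}^*(f)\le\mathrm{val}_\tau(F)+\eta$.

The constants $K_3,K_2,K_1$ may be taken to be integers depending only on $\eta$.

Now let $F$ be arbitrary. Make two copies of each variable, with projections $P_i$ and $Q_i$. Orient each edge, and let $m_j=\sum_{i\to j}|W_{ij}|$. Define the bipartite model
$$
F'=c+\sum_i\theta_i\tau(P_i)+\sum_{i\to j}W_{ij}\tau(P_iQ_j)-K\sum_jm_j\|P_j-Q_j\|_\tau^2 .
$$
For projections this is affine in the marginals, and $\|F'\|\le1+4K$. We have $|\tau(P_iQ_j)-\tau(P_iP_j)|\le\|P_j-Q_j\|_\tau$ and $\sum_jm_j\le1$. Hence
$$
\mathrm{val}_\tau(F)\le\mathrm{val}_\tau(F')\le\mathrm{val}_\tau(F)+1/(4K).
$$
Choose an integer $K\ge1/(2\eta)$. Apply the bipartite case to $F'/(1+4K)$ with precision $\eta/(2+8K)$, and rescale. □

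**Proof of Theorem 1.** Membership in RE follows by enumerating a dense set of finite-dimensional strategies.

For hardness, take the game in (B). Introduce an unconstrained projection $P_{xa}$ for each question and answer, and put
$$
p_x=\Big\|1-\sum_aP_{xa}\Big\|_\tau^2+\sum_{a\ne b}\|P_{xa}P_{xb}\|_\tau^2 .
$$
Let $p$ be the mean of $p_x$ under the average of the two marginals of $\pi$. Since $\|PQ\|_\tau^2=\tau(PQ)$ for projections, $F=-\ell(P)-p$ is a model, with norm bounded in terms of $m$. If the machine halts, then $\mathrm{val}_\tau(F)=0$.

Suppose it does not halt. Fix $x$ and omit it from the notation. Let $S=\sum_aaP_a$. Let $\Pi_a$ be the spectral projection of $S$ onto the reals whose nearest element of $[m]$ is $a$, with ties broken downwards. We have $(S-a)P_a=\sum_{b\ne a}bP_bP_a$, and $|S-a|\ge1/2$ on the range of $1-\Pi_a$. Thus
$$
\|(1-\Pi_a)P_a\|_\tau\le2m^{3/2}\sqrt{p_x}.
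$$
The identity
$$
\Pi_a-P_a=\Pi_a\Big(1-\sum_bP_b\Big)+\sum_{b\ne a}\Pi_a(1-\Pi_b)P_b-(1-\Pi_a)P_a
$$
then gives $\|\Pi_a-P_a\|_\tau\le(1+2m^{5/2})\sqrt{p_x}$. Averaging over questions,
$$
\ell_0\le\ell(\Pi)\le\ell(P)+C\sqrt p,
$$
with $C$ depending only on $m$. So $\ell(P)+p$ is bounded below by a positive constant.

After rescaling, $\|F\|\le1$, and $\mathrm{val}_\tau(F)$ is either $0$ or at most $-\zeta$, for an absolute rational $\zeta>0$. Apply Theorem 2 with $\eta=\zeta/8$. The coefficients of $f$ lie in $\mathbb Q(\sqrt{23},\sqrt{73})$. Round them to rationals, preserving signs, so that every score changes by at most $\zeta/8$ and the norm is at most $2C_\eta$. Add $\zeta/4$ to the constant term.

The entangled value is now positive if the machine halts, and at most $-\zeta/2$ otherwise. Take $\epsilon_0=\zeta/(10C_\eta)$. □

**Proof of Theorem 3.** Assume statement 1. By Lemma 12 there is an $h$ such that every unbalanced component is $K_h$-minor-free. Write $f=f_{\rm b}+f_{\rm u}$ for the balanced and unbalanced components.

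Entangled marginals lie in LOC, so by (A) the MAP assignment is optimal for $f_{\rm b}$. It can be played with any state, using effects $0$ and $1$. It therefore suffices to treat $f_{\rm u}$.

By (D), we may delete edges of total absolute weight at most $\epsilon\|f\|$ to obtain bounded treedepth. Lemma 13 gives a dimension $d$, depending only on $h$ and $\epsilon$, with
$$
\mathrm{val}_d(f_{\rm u})\ge\mathrm{val}^*(f_{\rm u})-2\epsilon\|f\|.
$$
This proves statement 2.

For statement 3, fix finite nets of states and effects in dimension $d$, fine enough that rounding changes each marginal by at most $\epsilon$. For each state in the net, choosing the effects is a classical MAP problem with a fixed finite label set. Use (D) to reach bounded treewidth, and solve this problem by dynamic programming. The best result over the net of states approximates $\mathrm{val}^*(f_{\rm u})$ to within $O(\epsilon)\|f\|$.

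Statement 3 clearly implies statement 4. So does statement 2, by exhaustive search over a net. Finally, if statement 1 fails, then $\mathcal C$ contains every pendant signed graph, and Theorem 1 rules out statement 4. □

**Proof of Corollary 4.** Suppose that $\mathrm{val}^{\rm co}(f)\le\mathrm{val}^*(f)+\epsilon_0\|f\|$ for all pendant models. Enumerate lower bounds on $\mathrm{val}^*$ and upper bounds on $\mathrm{val}^{\rm co}$ until they differ by at most $2\epsilon_0\|f\|$. Their midpoint approximates $\mathrm{val}^*$ to within $\epsilon_0\|f\|$, contradicting Theorem 1. A computable $d(f)$ gives the same contradiction by search over a net. □

## 9 Discussion

Almost balanced models are easy for classical inference, yet they contain the unique minimal obstruction to approximating the entangled value. The mechanism is (5): on a partially entangled qubit, the best response of an attractively coupled variable is not monotone. One frustrated cycle supplies that qubit to the whole model.

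The results have two limitations. The constant $\epsilon_0$ is very small, and we have not estimated it. Also, Lemma 13 proves that a suitable dimension exists without computing it. Theorem 3 therefore gives a separate algorithm for each precision, and we do not claim one algorithm that takes the precision as input.

Proposition 5 shows that the boundary for the tracial value must lie elsewhere. We have not determined it here.
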